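# The largest cluster in maximum likelihood clustering of correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a cluster the maximum likelihood Hamiltonian of Giada and Marsili, with nonnegative couplings, can produce from $N$ series of length $D$. We find a ceiling that holds for arbitrary data and does not depend on $N$. If correlations are bounded away from one, the largest possible ground state cluster has $(\pi/2+o(1))D\log D$ members. At inverse temperature $\beta$ a probabilistic version holds, with $\pi D/2$ replaced by an explicit function of $\beta$ and $D$. We then study standardized data generated by the Ansatz on which the Hamiltonian is based. We assume groups of at least two series, internal correlations $\rho$ bounded away from $0$ and $1$, and $\log N=o(\min(\beta,D))$. Under these assumptions we find the sharp threshold for exact recovery. For the ground state, recovery is lost when a group outgrows the size $\pi D\log D/[2+\rho(1-\rho)]$.

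## I. Introduction

A cost function for clustering may have a scale of its own, which it imposes on any data it is given. A well known example is modularity, which can fail to resolve small communities in a large network [1]. One needs to know such a scale before reading cluster sizes as a property of the data.

Giada and Marsili [2] derived a cost function $H_c$ by maximum likelihood from Noh's model of correlated groups [3]. It has no parameters, it selects the number of clusters by itself, and it depends on the data only through the correlation matrix. In particular, the length $D$ of the series does not appear in it. Yet they saw the large clusters of the S&P500 disappear when the series were shortened, and they likened sampling errors to a temperature. Yelibi and Gebbie [4] later found numerically that, for short series, recovery of a planted structure gets worse when more series are added. The published studies of $H_c$ that we know, such as [2,4,5], rely on simulations or mean field arguments.

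Here we ask how large a cluster of $H_c$ can be when the data are allowed to be as favorable as possible. We treat *1)* arbitrary data and *2)* data generated by Noh's model, with the restrictions stated in the abstract. We find that *1)* a cluster of $n$ series, with mean correlation bounded away from one, is unstable once $n$ exceeds about $\ell(\beta,D)\log n$. The function $\ell$ is explicit. It equals $\beta/(2\log 2)$ for $\beta\le D$ and saturates at $\pi D/2$. We also find that *2)* the planted structure is recovered exactly up to the same threshold, with $D$ divided by $\kappa=1+\rho(1-\rho)/2$, and not beyond it. Since $\kappa\to1$ as $\rho\to0$, the second result shows that the first is optimal.

Several ingredients have a history. Likelihoods maximized over class labels are known to give inconsistent estimates [6], and maximum a posteriori partitions can cut a homogeneous population [7]. Halving a spherical Gaussian cloud in dimension $d$ removes a fraction $2/(\pi d)$ of its variance. This fact underlies the test of Duda and Hart [8], and the factor $2/\pi$ has been used to estimate when a splitting rule accepts a spurious cut [9].

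For general point sets, the closest result is that of Dasgupta and Freund [10]. They remove a fraction of order $1/d$ of the variance with a random hyperplane, and cut by distance from the mean when the set has far outliers. We use the same two kinds of cut, together with the Gaussian projection argument of Rietz [11]. What is new is the ceiling with its optimal constant for arbitrary data, its form at finite temperature, and a matching recovery theorem that controls all partitions.

## II. The Hamiltonian

Subtract from each series its sample mean and scale it to unit length. This gives unit vectors $u_1,\dots,u_N$ in $\mathbb R^d$, where $d=D-1$, and correlations $C_{ij}=u_i\cdot u_j$. We assume $C_{ij}<1$ for $i\ne j$.

For a set $A$ of $n\ge2$ series, let $m_A$ be the mean of its vectors and $\rho_A$ the mean of $C_{ij}$ over its distinct pairs. Its energy is $h(A)=h_n(\rho_A)$, where

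$$h_n(\rho)=\tfrac12\big[\log(1+(n-1)\rho)+(n-1)\log(1-\rho)\big],\qquad 0\le\rho<1. \tag{1}$$

The couplings of the model are nonnegative, so we set $h_n(\rho)=0$ for $\rho<0$. Singletons and the empty set also have zero energy.

A configuration $\mathcal S\in\{1,\dots,N\}^N$ assigns a label to each series, and $H_c(\mathcal S)$ is the sum of $h$ over its clusters. This is the Hamiltonian of [2], whose variable $c_s$ equals $n+n(n-1)\rho_A$. We write $P_\beta\propto e^{-\beta H_c}$ for the Gibbs distribution and $\langle\cdot\rangle_\beta$ for its averages. $P_\infty$ is the uniform distribution on ground states.

Let $Z$ be a standard normal variable, and define

$$F(b)=\max_{t\ge0}\Big\{\mathbb E\log2\cosh(tZ)-\frac{t^2}{2b}\Big\},\qquad \ell(\beta,D)=\frac{\beta}{2F(\beta/D)}.$$

Equivalently,

$$\frac1{\ell(\beta,D)}=\max_{\tau\ge0}\Big\{\frac2\beta\,\mathbb E\log2\cosh\frac{\beta\tau Z}{\sqrt D}-\tau^2\Big\}. \tag{2}$$

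The maximum is attained at some $\tau\le D^{-1/2}$. Since $\log\cosh x\le x^2/2$, we have $\ell=\beta/(2\log2)$ for $\beta\le D$. The function $\beta^{-1}\log2\cosh\beta x$ decreases with $\beta$ and lies between $|x|$ and $|x|+\beta^{-1}\log 2$. Hence $\ell$ is nondecreasing in $\beta$, and

$$\max\Big\{\frac{2\log2}\beta,\frac2{\pi D}\Big\}\le\frac1{\ell(\beta,D)}\le\frac{2\log2}\beta+\frac2{\pi D}. \tag{3}$$

We put $\ell(\infty,D)=\pi D/2$. The function $\ell$ is also nondecreasing in $D$ and homogeneous of degree one. Thus changing $D$ by a factor $1+o(1)$ changes $\ell$ by a factor $1+o(1)$.

A cut of $A$ is a vector $\sigma\in\{\pm1\}^A$. Its parts $A_+$ and $A_-$ may be empty. We define

$$\Delta(\sigma)=h(A_+)+h(A_-)-h(A),\qquad \mathcal Z_\beta(A)=\sum_\sigma e^{-\beta\Delta(\sigma)}.$$

A set with large $\mathcal Z_\beta$ is unlikely to be a cluster. To see this, let $A_s$ be the set with label $s$ and $n_s$ its size, and fix two labels $s\neq s'$. Given the set $A_s\cup A_{s'}$ and all labels outside it, the probability that $A_{s'}$ is empty is $1/\mathcal Z_\beta(A_s\cup A_{s'})$. Therefore

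$$\langle n_s\mathcal Z_\beta(A_s)\mathbf 1\{n_{s'}=0\}\rangle_\beta=\langle n_s+n_{s'}\rangle_\beta=2.$$

Summing over $s\ne s'$ gives

$$\Big\langle N_0\sum_sn_s\mathcal Z_\beta(A_s)\Big\rangle_\beta=2N(N-1), \tag{4}$$

where $N_0=\sum_{s:n_s>0}(n_s-1)$ is the number of unused labels.

## III. Arbitrary data

Put $D'=(\sqrt D+\sqrt2)^2$. For a set $A$ of $n\ge4$ series, define

$$\Lambda(A)=\log\frac{10\,n}{1-\rho_A},\qquad X_\beta(A)=\frac{n-\sqrt n}{\ell(\beta,D')}-\Lambda(A).$$

**Theorem 1.** *Take any data set with $C_{ij}<1$ for $i\neq j$.*

*(a) Every ground state cluster $A$ with $n\ge4$ members satisfies*

$$n-\sqrt n\le\frac\pi2\big(\sqrt D+\sqrt2\big)^2\log\frac{10\,n}{1-\rho_A}.$$

*(b) Let $0<\beta<\infty$ and $x>0$. Let $f$ be the fraction of series lying in clusters with $n\geq 4$ and $X_\beta\ge x$. Then $\langle f^2\rangle_\beta\le3e^{-\beta x/2}$. The probability that any such cluster exists is at most $N^2e^{-\beta x/2}$.*

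Both parts follow from one inequality.

**Lemma 1.** *For every set $A$ of $n\ge4$ series and every $0<\beta<\infty$, we have $\frac2\beta\log\mathcal Z_\beta(A)\ge X_\beta(A)$.*

*Proof.* We first bound the cost of a cut in two ways, and then choose the cuts.

Put $v=1-\rho_A$, $\lambda=n|m_A|^2$ and $\bar\lambda=\max(\lambda,1)$. Then

$$\lambda=1+(n-1)\rho_A,\qquad W:=\sum_{i\in A}|u_i-m_A|^2=(n-1)v=n-\lambda.$$

Since $\lambda\ge0$, we have $v\le4/3$. Whatever the sign of $\rho_A$,

$$0\le\log\bar\lambda+(n-1)\log v-2h(A)\le1. \tag{5}$$

Take a cut with nonempty parts, and use the same symbols with an index $a=\pm$. Inequality (5) holds for each part, with the terms containing $n_a-1$ omitted for a singleton. Let $B_a=n_a|m_{A_a}-m_A|^2$ and $B=B_++B_-$. Then $W_++W_-=W-B$ and $\lambda_++\lambda_-=\lambda+B$. It follows that $\bar\lambda_++\bar\lambda_-\le\bar\lambda+1+B$. As $1\le\bar\lambda\le n$,

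$$\log\frac{\bar\lambda_+\bar\lambda_-}{\bar\lambda}\le2\log\frac{\sqrt n+1+B}2\le\log n-\frac14+\frac B{v\sqrt n}.$$

The last step bounds the logarithm by its tangent at $\frac43\sqrt n$. We also have $\log(v_a/v)\le\theta_av_a/v-1-\log\theta_a$ for any $\theta_a>0$. With (5), these bounds give

$$2\Delta\le\log\frac nv+\frac34+\frac B{v\sqrt n}+\sum_a\Big[\theta_a\frac{W_a}v-(n_a-1)(1+\log\theta_a)\Big]. \tag{6}$$

Introduce the residuals $x_i=(u_i-m_A)/\sqrt v$. They satisfy $\sum_i x_i=0$, $\sum_i|x_i|^2=n-1$ and

$$\frac Bv=\frac n{4n_+n_-}\Big|\sum_i\sigma_ix_i\Big|^2\ge\frac1n\Big|\sum_i\sigma_ix_i\Big|^2.$$

For $\theta_\pm=1$, the sum in (6) equals $1-B/v$. Hence

$$2\Delta\le\Lambda-\frac{1-n^{-1/2}}n\Big|\sum_i\sigma_ix_i\Big|^2. \tag{7}$$

Now take $\theta_\pm=1\mp\theta$, with $0\le\theta\le1/2$, and write $W_a/v=\sum_{i\in A_a}|x_i|^2-B_a/v$. The total coefficient of $B_a$ in (6) is nonpositive, because $\theta_a\ge n^{-1/2}$. Using $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, and $\log10>9/4$, we get

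$$2\Delta\le\Lambda-\frac12-\theta\sum_i\sigma_i(|x_i|^2-1)+n\theta^2. \tag{8}$$

If one part is empty, then $\Delta=0$ and the right sides of (7) and (8) are positive. So both bounds hold for all cuts.

Let $\phi=\frac1n\sum_i(1-|x_i|^2)_+$, which lies in $[0,1]$. There are three cases.

*1) $\beta\le D'$.* By (7), $\mathcal Z_\beta\ge2^ne^{-\beta\Lambda/2}$. This suffices, since $1/\ell(\beta,D')=2\log2/\beta$.

*2) $\beta>D'$ and $\phi^2\ge2/D'$.* Cut by distance: let $\sigma_i=1$ exactly when $|x_i|\ge1$. The sum in (8) is then $2n\phi-1$. Taking $\theta=\phi/2$ gives $2\Delta\le\Lambda-\frac34n\phi^2$. This single cut suffices, because

$$\frac34\phi^2\ge\frac3{2D'}>\frac{2\log2}{D'}=\frac1{\ell(D',D')}\ge\frac1{\ell(\beta,D')}.$$

*3) $\beta>D'$ and $\phi^2<2/D'$.* No $x_i$ vanishes, since $|m_A|<1$. The positive semidefinite matrix $J=\sum_ix_ix_i^T/|x_i|$ has rank at most $D$, and

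$$\operatorname{Tr}J=\sum_i|x_i|\ge n(1-\phi)\ge n\sqrt{D/D'}.$$

Therefore $\operatorname{Tr}J^2\ge(\operatorname{Tr}J)^2/D\ge n^2/D'$.

Fix $t\ge0$, let $G$ be a standard Gaussian vector, and put $Z_i=G\cdot x_i/|x_i|$. Given $G$, take independent spins with means $\tanh(tZ_i)$ as a trial distribution. Set

$$Y=\sum_i\tanh(tZ_i)\,x_i,\qquad\mu=\mathbb E[Z\tanh tZ].$$

Then $\mathbb E[YG^T]=\mu J$, so Bessel's inequality gives $\mathbb E|Y|^2\ge\mu^2\operatorname{Tr}J^2$. The entropy of each spin, averaged over $G$, is $\Sigma=\mathbb E\log2\cosh(tZ)-t\mu\ge0$.

Apply the Gibbs variational principle and Jensen's inequality to (7), and average over $G$. With $b=\beta/D'$, this yields

$$\log\mathcal Z_\beta+\frac{\beta\Lambda}2\ge\frac{\beta(1-n^{-1/2})}{2n}\,\mathbb E|Y|^2+n\Sigma\ge(n-\sqrt n)\Big(\frac{b\mu^2}2+\Sigma\Big).$$

Finally, $b\mu^2/2-t\mu\ge-t^2/(2b)$. For the optimal $t$, the last factor is thus at least $F(b)$. ∎

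*Proof of Theorem 1.* (a) An unused label is available, so every cut of a ground state cluster has $\Delta\ge0$. Thus $\mathcal Z_\beta\le2^n$. Let $\beta\to\infty$ in Lemma 1.

(b) We have $N_0\ge3fN/4$, and Lemma 1 gives $\sum_sn_s\mathcal Z_\beta(A_s)\ge fNe^{\beta x/2}$. Insert both bounds in (4). The last claim follows because $f>0$ implies $f\ge4/N$. ∎

## IV. Synthetic data

Let the series be divided into groups $V_1,\dots,V_M$ of sizes $n_1,\dots,n_M$. In Noh's model, the series $i\in V_r$ is

$$y_i=\sqrt{\rho_r}\,\eta_r+\sqrt{1-\rho_r}\,\epsilon_i,$$

where the $\eta_r$ and $\epsilon_i$ are independent standard Gaussian vectors. After the sample means are removed, they are standard Gaussian in $\mathbb R^d$. As in Sec. II, we take $u_i=y_i/|y_i|$.

We let $D\to\infty$. All other parameters, including $\beta\in(0,\infty]$, may depend on $D$, subject to

$$n_r\ge2,\qquad 0<\rho_-\le\rho_r\le\rho_+<1,\qquad\log N=o(\min(\beta,D)), \tag{9}$$

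with $\rho_\pm$ fixed. Define

$$\kappa_r=1+\tfrac12\rho_r(1-\rho_r),\qquad\ell_r=\ell(\beta,D/\kappa_r).$$

**Theorem 2.** *Assume (9) and fix $\delta\in(0,1)$.*

*(a) If $n_r\le(1-\delta)\,\ell_r\log n_r$ for every $r$, then $P_\beta(\text{the clusters are exactly }V_1,\dots,V_M)\to1$ in probability.*

*(b) If a given group has $n_r\ge(1+\delta)\,\ell_r\log n_r$, then $P_\beta(V_r\text{ is a cluster})\to0$ in probability.*

**Corollary.** *Fix $\rho_0\in(0,1)$. Let $n^*(D)$ be the largest size of a ground state cluster, over all $N$ and all data sets of length $D$ with $C_{ij}\le\rho_0$ for $i\ne j$. Then, as $D\to\infty$,*

$$n^*(D)=\Big(\frac\pi2+o(1)\Big)D\log D.$$

*Proof.* The upper bound follows from Theorem 1(a). For the lower bound, take one group with fixed $\rho<\rho_0$ and size $\lfloor(1-\delta)\pi D\log D/(2\kappa)\rfloor$. With probability tending to one, all its correlations are below $\rho_0$ and, by Theorem 2(a), it is a ground state cluster. Now let $\delta$ and $\rho$ tend to zero. ∎

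The same example, with size $\lfloor(1-\delta)\ell_1\log\ell_1\rfloor$, shows that the coefficient $\ell$ in Theorem 1(b) is asymptotically optimal when $\min(\beta,D)\to\infty$.

It is enough to prove Theorem 2 for finite $\beta$. For each data set, $P_\beta\to P_\infty$ as $\beta\to\infty$. So we can choose finite $\beta_D\gg D$ for which the expected total variation distance from $P_\infty$ tends to zero. By (3), the hypotheses for $\beta=\infty$ imply those for $\beta_D$, with $\delta/2$ in place of $\delta$.

Below, $c$ and $K$ are positive constants that depend only on fixed parameters. All error terms are uniform over groups and subsets. We use Gaussian concentration [12]: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2L^2}$.

Let $\hat\eta_r=\eta_r/|\eta_r|$. Since $\log N=o(D)$, chi-square tail bounds and a union bound give a deterministic $\nu\to0$ such that the following event $\mathcal E$ has probability $1-o(1)$:

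- $|C_{ij}-\rho_r|\le\nu$ for distinct $i,j\in V_r$, and $|C_{ij}|\le\nu$ between groups;
- $|u_i\cdot\hat\eta_r-\sqrt{\rho_r}|\le\nu$ for $i\in V_r$;
- all the numbers $|y_i|^2/d$ and $|\eta_r|^2/d$ are within $\nu$ of $1$.

Fix one group $V$ and drop the index $r$. Put $g=\rho/(1-\rho)$ and $\chi(k)=\log(1+gk)$. Let $T$ be the positive definite map with

$$|Tx|^2=\frac{|x|^2}{1-\rho}+\frac{2\rho\,(\hat\eta\cdot x)^2}{(1-\rho)^2}.$$

For a nonempty proper subset $A\subset V$, with $k=|A|$ and $p=k/n$, define

$$Q(A)=\frac k{1-p}\,|T(m_A-m_V)|^2=Q(V\setminus A).$$

**Lemma 2.** *On $\mathcal E$, for every partition of $V$ into $q\ge2$ blocks $A_a$ of sizes $k_a=p_an$,*

$$2\Big[\sum_ah(A_a)-h(V)\Big]=\sum_a\chi(k_a)-\chi(n)+\sum_a(1-p_a)[1-Q(A_a)]+R,$$

*where $|R|\le\nu'\sum_a(1-p_a)[1+Q(A_a)]$ and $\nu'=K\sqrt\nu$.*

*Proof.* Write $v_A=1-\rho_A$ and $v=v_V$, and set $\rho_A=\rho_V$ for singletons. All these correlations are within $\nu$ of $\rho$. So (1) gives

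$$2h(A)=\chi(k)+k\log v+(k-1)\log(v_A/v)+O(\nu).$$

The terms $k\log v$ cancel in the difference. Let $U_A=(k-1)(v-v_A)$ and $z_A=m_A-m_V$. Then

$$(k-1)\log\frac{v_A}v=-\frac{U_A}v-\frac{1+O(\nu)}{2v^2}\,\frac{U_A^2}{k-1},$$

where the last term is zero for $k=1$. The decomposition of variance gives $\sum_aU_{A_a}=\sum_ak_a|z_{A_a}|^2-(q-1)v$. For the second order term, we claim that

$$\frac{U_A^2}{k-1}=4\rho k(\hat\eta\cdot z_A)^2+O(\sqrt\nu)\,(1+k|z_A|^2). \tag{10}$$

If $k\le1/\nu$, the left side and the main term are both $O(k\nu^2)=O(\nu)$. If $k>1/\nu$, then $|m_A|^2=\rho+O(\nu)$ and $\hat\eta\cdot m_A=\sqrt\rho+O(\nu)$. Hence $m_A=\sqrt\rho\,\hat\eta+O(\sqrt\nu)$, and the same holds for $m_V$. Squaring the identity

$$U_A=k\,(m_A+m_V)\cdot z_A-(1-p)v$$

then gives (10).

To finish, collect the terms using $k|Tz_A|^2=(1-p)Q(A)$ and $\sum_a(1-p_a)=q-1\ge q/2$. ∎

Next we describe the fluctuations of $Q$. Condition on vectors $\eta_r$ whose norms are as in $\mathcal E$. Put

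$$\tilde u_i=\frac{y_i}{\max(|y_i|,\sqrt d/2)},\qquad\psi_i=T(\tilde u_i-\mathbb E\tilde u_i).$$

The $\psi_i$, $i\in V$, are centered, independent and identically distributed. Each is a $K/\sqrt D$-Lipschitz function of $\epsilon_i$. On $\mathcal E$ we have $\tilde u_i=u_i$, so

$$Q(A)=\Big|\sum_{i\in V}a_i\psi_i\Big|^2,\qquad a_i=\frac{\mathbf 1\{i\in A\}-p}{\sqrt{np(1-p)}},\qquad\sum_ia_i^2=1. \tag{11}$$

We prove estimates for the $\psi_i$ under this conditional law and then intersect with $\mathcal E$. We write $\bar\psi$ for their mean over $V$.

**Lemma 3.** *(a) Uniformly over unit vectors $w$ and $1$-Lipschitz functions $\Phi$,*

$$\mathbb E\,\Phi(\sqrt D\,w\cdot\psi_i)=\mathbb E\,\Phi(\sqrt{\kappa_w}\,Z)+o(1),\qquad\kappa_w=1+(\kappa-1)(w\cdot\hat\eta)^2.$$

*(b) Let $L_k=k\log(en/k)$. With probability $1-o(1)$, for all groups and all subsets of size $1\le k\le n/2$,*

$$Q(A)\le1+o(1)+K\sqrt{L_k/D}+KL_k/D. \tag{12}$$

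*Proof.* (a) Let $y_\parallel$ be the component of $y_i/\sqrt d$ along $\hat\eta$, and $y_\perp$ the norm of the remainder. These variables are independent and tend to $\sqrt\rho$ and $\sqrt{1-\rho}$. They are asymptotically normal about their means, with variances $(1-\rho)/d$ and $(1-\rho)/(2d)$.

We have $\hat\eta\cdot u_i=y_\parallel/(y_\parallel^2+y_\perp^2)^{1/2}$. The gradient of this function at the limit point is $(1-\rho,-\sqrt{\rho(1-\rho)})$. By the delta method, $\hat\eta\cdot u_i$ is asymptotically normal with variance $(1-\rho)^2(1-\rho/2)/d$. Multiplying by $|T\hat\eta|^2=(1+\rho)/(1-\rho)^2$ gives

$$(1+\rho)(1-\rho/2)/d=\kappa/d.$$

For a unit vector $w\perp\hat\eta$, the difference $\sqrt d\,w\cdot\psi_i-w\cdot\epsilon_i$ tends to zero in probability. Moreover, $w\cdot\epsilon_i$ is asymptotically independent of the fluctuations of $y_\parallel$ and $y_\perp$.

By concentration, the variables $\sqrt D\,w\cdot\psi_i$ are uniformly sub-Gaussian. This justifies centering at the mean, and it upgrades convergence in law to convergence in the Wasserstein distance $W_1$. Uniformity follows from the rotational symmetry about $\hat\eta$ and compactness of the ranges of $\rho$ and $w\cdot\hat\eta$.

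(b) We have $\mathbb E|\tilde u_i-\mathbb E\tilde u_i|^2\le1-(\mathbb E\,\hat\eta\cdot\tilde u_i)^2=1-\rho+o(1)$. The variance of $\hat\eta\cdot\tilde u_i$ is $O(1/D)$. Hence $\mathbb E|\psi_i|^2\le1+o(1)$.

Thus $|\sum_i a_i\psi_i|$ has mean at most $1+o(1)$ and is $K/\sqrt D$-Lipschitz. It exceeds its mean by $K[(L_k+\log N+\sqrt D)/D]^{1/2}$ with probability at most $e^{-L_k-\sqrt D}/N$. There are at most $e^{L_k}$ subsets of size $k$, and at most $N$ choices of the group and $k$. A union bound gives (12). ∎

The direction $\hat\eta$ therefore has a larger variance than the others. The unstable cut in the next proof uses this direction. It separates the series most correlated with the common component from those least correlated with it.

*Proof of Theorem 2(b).* Since $\ell\to\infty$, we have $n\to\infty$. Let $\zeta_i=\hat\eta\cdot(\psi_i-\bar\psi)$. For a cut with nonempty parts and any $\tau\geq 0$, (11) gives

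$$Q(A_+)\ge\frac1n\Big(\sum_i\sigma_i\zeta_i\Big)^2\ge2\tau\sum_i\sigma_i\zeta_i-n\tau^2.$$

By Lemma 2 with $q=2$,

$$2\Delta(\sigma)\le\log n+K-(1-\nu')\Big[2\tau\sum_i\sigma_i\zeta_i-n\tau^2\Big].$$

This also holds when one part is empty. Put $\beta'=(1-\nu')\beta$ and sum over $\sigma$:

$$\frac2\beta\log\mathcal Z_\beta(V)\ge(1-\nu')\sum_i\Big[\frac2{\beta'}\log2\cosh(\beta'\tau\zeta_i)-\tau^2\Big]-\log n-K.$$

Choose $\tau=O(D^{-1/2})$ to be optimal in (2) for $\ell(\beta',D/\kappa)$, which is at most $\ell$. Each summand is $2\tau$-Lipschitz in $\zeta_i$. By Lemma 3(a) and Chebyshev's inequality, the sum is at least $n/\ell-o(n/D)$ with probability $1-o(1)$.

Since $\ell\le2D$, it follows that $\frac2\beta\log\mathcal Z_\beta(V)\ge\frac\delta2\log n$. By (4), the probability that $V$ is a cluster is at most $N^2/\mathcal Z_\beta(V)$. This tends to zero because $\log N=o(\beta)$. ∎

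## V. Recovery of the structure

To prove Theorem 2(a), we first treat cuts of one group into two large parts. We then reduce arbitrary partitions of a group to cuts. Finally we treat clusters that mix groups.

**Lemma 4.** *Fix $\alpha>0$. With probability $1-o(1)$, every group with $\alpha\ell\log n\le n\le\ell\log n$ satisfies*

$$\frac2\beta\log\sum_{\alpha n\le|A|\le n/2}e^{\beta Q(A)/2}\le\frac n\ell+o(\log n).$$

*Proof.* For these groups $n\to\infty$ and $n/D\le2\log n$. Note also that $L_k\le n$.

Suppose first that $\beta\le D/\sqrt{\log n}$. Then $n/D\le\sqrt{\log n}$, because $\ell\le\beta$. So (12) gives $Q=o(\log n)$. There are at most $2^n$ terms, and $2\log2/\beta\le1/\ell$ proves the claim.

Otherwise, (3) gives $n\ge cD\sqrt{\log n}$, so $D=o(n)$. Let $\mu_1$ and $\mu_2$ be the means of the $\psi_i$ over $A_1=A$ and $A_2=V\setminus A$. Then

$$Q(A)=\sum_a|A_a|\,|\mu_a-\bar\psi|^2\le\sum_a|A_a|\,|\mu_a|^2.$$

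By concentration, $|\bar\psi|\le D^{-1/2}$ except with probability $e^{-cn}$. Together with (12), this puts $\mu_1$ and $\mu_2$ in the ball of radius $K/\sqrt D$ about the origin.

Fix $\varepsilon\in(0,1)$, and take an $\varepsilon/\sqrt D$-net of this ball with $e^{O(D)}$ points. If $w_a$ is the net point closest to $\mu_a$, then

$$Q(A)\le\sum_a\sum_{i\in A_a}\big(2w_a\cdot\psi_i-|w_a|^2\big)+\varepsilon^2n/D.$$

Summing over all pairs of net points and all assignments of the series to the two parts, we get

$$\sum_Ae^{\beta Q(A)/2}\le\sum_{w_1,w_2}\exp\Big\{\frac\beta2\Big[\sum_i\Gamma_i+\frac{\varepsilon^2n}D\Big]\Big\},\qquad\Gamma_i=\frac2\beta\log\sum_{a=1,2}e^{\beta(w_a\cdot\psi_i-|w_a|^2/2)}.$$

The sum $\sum_i\Gamma_i$ is a $K\sqrt n/D$-Lipschitz function of the noise. It exceeds its mean by $\varepsilon n/D$ with probability at most $e^{-c\varepsilon^2n}$. Since $D=o(n)$, a union bound covers all pairs of net points and all groups.

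To bound the mean, write $w_{1,2}=\bar w\pm w$. Then

$$\mathbb E\Gamma_i=\frac2\beta\,\mathbb E\log2\cosh\big[\beta(w\cdot\psi_i-w\cdot\bar w)\big]-|w|^2-|\bar w|^2.$$

By Lemma 3(a), we may replace $w\cdot\psi_i$ by a centered normal variable of variance at most $|w|^2\kappa/D$, at a cost $o(1/D)$. By convexity, raising the variance to $|w|^2\kappa/D$ can only increase the result. Put

$$b=\frac{\beta\kappa}D,\qquad t=\beta|w|\sqrt{\kappa/D},\qquad u=\frac{w\cdot\bar w}{|w|}\sqrt{D/\kappa},$$

with $u=0$ if $w=0$. Since $|\bar w|^2\ge\kappa u^2/D$, inequality (A1) of the Appendix gives

$$\mathbb E\Gamma_i\le\frac2\beta\Big[\mathbb E\log2\cosh t(Z-u)-\frac{t^2}{2b}-\frac{bu^2}2\Big]+o(1/D)\le\frac1\ell+o(1/D).$$

The left side of the lemma is therefore at most $n/\ell+(2\varepsilon+o(1))n/D+O(D/\beta)$. Here $n/D\le2\log n$, $D/\beta\le\sqrt{\log n}$, and $\varepsilon$ is arbitrary. ∎

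For $q\ge2$, let $\mathcal Z^{(q)}(V)$ be the sum of $\exp\{-\beta[\sum_ah(A_a)-h(V)]\}$ over the partitions of $V$ into $q$ blocks.

**Lemma 5.** *Under the hypothesis of Theorem 2(a), with probability $1-o(1)$, we have $\mathcal Z^{(q)}(V)\le e^{-c\beta(q-1)}$ for all groups and all $q\ge2$.*

*Proof.* Let $\gamma(k)=\chi(k)-k\chi'(k)$. This function is increasing, it is at least $\gamma(1)\ge c$, and it equals $\log k+O(1)$. Concavity of $\chi$ gives $\chi(k)-p\chi(n)\ge(1-p)\gamma(k)$. Define

$$\omega(A)=\exp\Big\{\frac\beta2\big[(1+\nu')Q(A)-1+\nu'-\gamma(|A|)\big]\Big\}.$$

By Lemma 2 and the weighted arithmetic–geometric mean inequality, the weight of a partition is at most

$$\prod_a\omega(A_a)^{1-p_a}=\prod_a\Big[\prod_{a'\ne a}\omega(A_{a'})\Big]^{p_a}\le\sum_ap_a\prod_{a'\ne a}\omega(A_{a'}).$$

Any $q-1$ blocks determine the last one. Hence $\mathcal Z^{(q)}\le\Omega^{q-1}$, where $\Omega$ is the sum of $\omega(A)$ over nonempty proper subsets.

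It remains to show that $\Omega\le e^{-c\beta}$. Since $Q$ is invariant under complements and $\gamma$ is increasing, we may restrict to $k\le n/2$ at the price of a factor $2$. Let $\alpha_0>0$ be a small constant.

*1) Sizes with $L_k\le\alpha_0\ell\gamma(k)$.* Use (12), $\ell\le\beta$ and $\ell\le2D$. Writing $\gamma=\gamma(k)$, we find

$$\log\sum_{|A|=k}\omega(A)\le\frac\beta2\big[o(1)+K\sqrt{\alpha_0\gamma}+K\alpha_0\gamma-\gamma\big]\le-\frac{\beta\gamma}4.$$

The last step holds for small $\alpha_0$, because $\gamma\ge c$ and $K$ does not depend on $\alpha_0$. These sizes contribute at most $Ne^{-c\beta}$ in total.

*2) Sizes with $L_k>\alpha_0\ell\gamma(k)$.* If such a size exists, then $n\ge L_k\ge c\ell\to\infty$. By hypothesis, $\ell\ge n/\log n$. So $k\ge cn/\log^2n$, and therefore $\gamma(k)=(1+o(1))\log n$. Inserting this in the defining inequality gives

$$n\ge L_k\ge\tfrac12\alpha_0\ell\log n\ge\tfrac12\alpha_0n.$$

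Thus $k\ge\alpha n$ and $n\ge\alpha\ell\log n$ for a fixed $\alpha>0$, and Lemma 4 applies. Also $\nu'Q=o(\log n)$ by (12). These sizes contribute at most

$$\exp\Big\{\frac\beta2\Big[\frac n\ell-(1-o(1))\log n\Big]\Big\}\le e^{-\beta\delta(\log n)/4}.$$

Since $\log N=o(\beta)$, the two bounds give $\Omega\le e^{-c\beta}$ with a smaller $c$. ∎

**Lemma 6.** *On $\mathcal E$, for large $D$, let $A$ meet at least two groups, and let $A_r=A\cap V_r$ be its nonempty parts. Then*

$$h(A)-\sum_rh(A_r)\ge c\,\#\{r:|A_r|\ge2\}-\nu\,\#\{r:|A_r|=1\}.$$

*Proof.* For $k\ge2$ and $0\le\rho<1$,

$$-h_k'(\rho)=\frac{k(k-1)\rho}{2(1-\rho)(1+(k-1)\rho)}\ge\frac{k\rho}2.$$

The middle expression increases with $\rho$. So $h_k$ is nonincreasing and concave, and $-h_k(\rho)\ge k\rho^2/4$ for $\rho\geq 0$.

Put $k=|A|$, $k_r=|A_r|$ and $p_r=k_r/k$. On $\mathcal E$,

$$\rho_A\le\sum_rp_r\tilde\rho_r,\qquad\tilde\rho_r=\frac{(k_r-1)\rho_{A_r}+(k-k_r)\nu}{k-1}.$$

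Use monotonicity of the first logarithm in (1) and concavity of the second. This gives

$$h_k(\tilde\rho_r)\ge h(A_r)+\tfrac12(k-k_r)\log(1-\nu)\ge h(A_r)-\nu(k-k_r).$$

Since $h(A)\ge\sum_rp_rh_k(\tilde\rho_r)$, we obtain

$$h(A)-\sum_rh(A_r)\ge\sum_r(1-p_r)\big[-h(A_r)-\nu k_r\big].$$

A term with $k_r=1$ is at least $-\nu$. A term with $k_r\ge2$ is at least $k_r(1-p_r)(\rho_{A_r}^2/4-\nu)\ge c$, because $k_r(1-p_r)\ge1/2$. ∎

*Proof of Theorem 2(a).* In a configuration, call a group *intact* if it is a cluster. Call it *absorbed* if it is a proper subset of a cluster, and *broken* if the clusters divide it into $q\ge2$ blocks.

Apply Lemma 6 to each mixed cluster. Relative to the true structure, an absorbed group costs at least $c$. A broken group costs at least $\sum_ah(A_a)-h(V)-\nu q$. Here we used $n_r\ge2$, so that parts of size one come only from broken groups.

The true structure has $N!/(N-M)!$ labelings. In any configuration, the intact groups can be labeled in at most that many ways. Each absorbed group, and each block of a broken group, has at most $N$ possible labels. Therefore

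$$\frac1{P_\beta(\text{true structure})}\le\prod_{r=1}^M\Big[1+Ne^{-c\beta}+\sum_{q\ge2}(Ne^{\beta\nu})^q\,\mathcal Z^{(q)}(V_r)\Big].$$

By Lemma 5 and $Ne^{\beta\nu}=e^{o(\beta)}$, each factor is at most $1+e^{-c\beta}$ for a smaller $c$. Since $M\le N=e^{o(\beta)}$, the product tends to one. ∎

## VI. Discussion and Conclusions

The analogy drawn in [2] between sampling errors and temperature has a precise form. The identity $\ell(\infty,D)=\pi D/2$ says that the ground state has the same ceiling, to leading order, as entropy alone would give at $\beta=\pi D\log2$. For fixed $D$ and correlations bounded away from one, the number of ground state clusters must grow linearly with $N$. Any power law for their sizes must end by about $(\pi/2)D\log D$.

The failure in Theorem 2(b) is not due to a lack of information. On $\mathcal E$, joining the pairs with $C_{ij}>\rho_-/2$ recovers every group. A length of order $\log N$ is likewise enough for other variable clustering methods at fixed separation [13]. The ground state of $H_c$ instead needs a length of order $n/\log n$, where $n$ is the size of the largest group.

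Theorem 1 also says something about long series. Its proof used $D$ only through the bound $d_A\le D$, where $d_A=(\operatorname{Tr}J)^2/\operatorname{Tr}J^2$. So part (a) holds with $d_A$ in place of $D$. Now $1/d_A$ is the mean squared cosine between residuals $x_i$ and $x_j$, with weights proportional to $|x_i||x_j|$. In a large ground state cluster with $\rho_A\le\rho_0<1$, this mean is therefore at most $(1+o(1))\pi\log n/(2n)$, whatever the data. Residual correlations this weak are enforced by the optimization, and are not by themselves evidence for the Ansatz.

The constants are sharp only asymptotically. At $D=60$ the bound of Theorem 1(a) exceeds $1000$, so it does not explain the cutoff near $40$ reported in [2]. Theorem 2 excludes isolated series, and it does not identify the partition that replaces the true one above the threshold. We leave the number and shape of those fragments open.

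## Appendix

We prove that, for all $b>0$, $t\ge0$ and real $u$,

$$\mathbb E\log2\cosh t(Z-u)-\frac{t^2}{2b}-\frac{bu^2}2\le F(b). \tag{A1}$$

Let $t_0=b\sqrt{2/\pi}$, and suppose first that $t\le t_0$. By Gaussian integration by parts, the second derivative of the left side in $u$ is

$$t\,\mathbb E[Z\tanh t(Z-u)]-b\le t\sqrt{2/\pi}-b<0.$$

The left side is even and concave in $u$. It is thus largest at $u=0$, where it is at most $F(b)$.

Now let $t>t_0$, and by symmetry take $u\ge0$. Put $P=\Pr(|Z|\le u)$. The square $[-u,u]^2$ lies in the disk of radius $u\sqrt2$, so $P^2\le1-e^{-u^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E|Z-u|=uP+\sqrt{2/\pi}\,e^{-u^2/2}\le\sqrt{u^2+2/\pi}.$$

Consequently,

$$t\,\mathbb E|Z-u|-\frac{t^2}{2b}-\frac{bu^2}2\le\frac b2\big[(\mathbb E|Z-u|)^2-u^2\big]\le\frac b\pi.$$

The first expression equals $b/\pi$ at $(t,u)=(t_0,0)$. The remaining part of the left side of (A1) is $\mathbb E\log(1+e^{-2t|Z-u|})$. This too is at most its value at $(t_0,0)$, because $t>t_0$ and $|Z-u|$ stochastically dominates $|Z|$. So the left side of (A1) is at most its value at $(t_0,0)$, which is at most $F(b)$. ∎
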